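# How Many Prices Does Constrained Dynamic Allocation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner allocates a reusable resource among $K$ agents for $T$ rounds, subject to $d$ long-term cost constraints and without knowing the distribution of values and costs. Lazy primal-dual mechanisms post one price vector per epoch. Dai, Golrezaei and Jaillet showed that $O(\log T)$ prices give $\widetilde O(\sqrt T)$ regret when costs are smooth and $d,K$ are fixed. We ask how many prices are needed without smoothness, and find that the worst case is governed by the number of agents, even with polynomially many constraints. With $L\le \min\{K,T\}/4$ prices, the minimax regret is $\widetilde\Theta(T/\sqrt L)$. With $O(K\log T)$ prices it falls to $\widetilde O(K^{3/2}\sqrt T)$, and this order of prices is necessary even for regret below $T^{3/4}$ when $K\le T^{1/10}$. One more logarithmic factor of prices gives the optimal $\widetilde O(\sqrt T)$. Consequently, the minimax sum of regret and number of prices is $\widetilde\Theta(\sqrt T+\min\{K,T^{2/3}\})$. The upper bounds also hold at an exact equilibrium of impatient strategic agents, provided each agent sends one extra number per round.

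## 1 Introduction

A platform that shares a machine among competing users often has to respect budgets on energy, staff time and other inputs. Primal-dual methods handle this by pricing the inputs and serving the user with the largest value net of priced cost. There are good reasons to change those prices rarely. Each change has an operating cost, and responsive prices invite manipulation.

Dai, Golrezaei and Jaillet (2025), henceforth DGJ, build an incentive-aware mechanism around such lazy updates. With $L$ epochs, their basic analysis gives regret of order $L+T/\sqrt L$, which is at best $T^{2/3}$. They get past this barrier by predicting what the next price will consume. The prediction relies on smooth costs and yields regret $\widetilde O(d^2\sqrt T+K^4)$.

Smoothness excludes simple instances, such as finitely many job types. On those instances, consumption jumps as prices cross a tie, and the budgets may be met only by alternating between prices. Carathéodory's theorem suggests that about $d$ prices are then needed. Its dimension-free version gives back the error $T/\sqrt L$. This leads to our question:

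*How many prices does near-optimal allocation require when nothing is assumed about the distribution?*

For budgets proportional to $T$ and polynomially many constraints, we obtain the following answer.

| Number of prices $L$ | Minimax regret |
|---|---|
| at most $\min\{K,T\}/4$ | $\widetilde\Theta(T/\sqrt L)$ |
| below $K\log_2(T)/600$, for $K\le T^{1/10}$ | at least $T^{3/4}$ |
| $O(K\log T)$ | $\widetilde O(K^{3/2}\sqrt T)$ |
| $O(K\log T\log(KT))$ | $\widetilde\Theta(\sqrt T)$ |

The $T/\sqrt L$ barrier is therefore real, even for known, deterministic requests, and it ends at about $K\log T$ prices. For $K=1$ the problem is online packing with i.i.d. requests, and $\Theta(\log T)$ bid-price vectors are necessary and sufficient for regret $\widetilde O(\sqrt T)$. To our knowledge, earlier algorithms with logarithmically many prices require a no-ties assumption and lose a polynomial factor in $d$. Appendix A gives the comparisons.

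The main idea is to dispense with predicting what a price will consume. We learn a good *randomized* rule that puts substantial probability on whichever option the price selects. Posting the price for a suitable fraction of the remaining time then carries out part of that rule, and the rest of the rule remains available.

## 2 Preliminaries

**Setup.** In round $t\in[T]$, a request $z_t=(v_{t,i},c_{t,i})_{i\in[K]}$ is drawn independently from an unknown distribution $\mathcal D$. Here $v_{t,i}\in[0,1]$ is a private value and $c_{t,i}\in[0,1]^d$ is a public cost. We allow dependence within a request, except in Theorem 3.4. The planner chooses $i_t\in\{0,\dots,K\}$, where option $0$ forfeits the round at zero value and cost. It must ensure $\sum_t c_{t,i_t}\le T\rho$ on every sample path, for a given $\rho\in(0,1]^d$. The regret is
$$\mathfrak R_T=\mathbb E\Big[\mathrm{OPT}-\sum_t v_{t,i_t}\Big],$$
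where OPT is the largest total value of a feasible allocation in hindsight.

**Notations.** Let $\underline\rho=\min_j\rho_j$ and $\iota=\ln(2dKT/\underline\rho)$. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides powers of $\iota$. Option $i$ has *outcome* $y_i(z)=(v_i,c_i)$ and *score* $s_i(\lambda;z)=v_i-\lambda^\top c_i$. We write $I(\lambda;z)$ for the first option of maximum score, and $y=(y^v,y^c)$ for the value and cost parts of a vector in $\mathbb R^{1+d}$.

**Definition 1 ($L$-price policy).** The planner sees the true values and divides $[T]$ into at most $L$ consecutive epochs, possibly adaptively and at random. In each epoch it either forfeits every round, or fixes one $\lambda\ge0$ and selects $I(\lambda;z_t)$ throughout. A selection is cancelled exactly when it would exceed a budget.

**Fluid benchmark.** A *rule* $x$ is a measurable map from requests to distributions over options. Let
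$$Z=\Big\{\mathbb E_z\sum_i x_i(z)y_i(z): x\text{ a rule}\Big\},\qquad V=\sup\{Ty^v:y\in Z,\ y^c\le\rho\}.$$
The set $Z$ is convex and contains $0$. If $i_t^*$ is the hindsight optimum, the rule $x_i(z)=\frac1T\sum_t\Pr[i_t^*=i\mid z_t=z]$ shows that $\mathbb E[\mathrm{OPT}]\le V$.

## 3 A Lazy Primal-Dual Mechanism Robust to Ties

We use the parameters
$$R=\frac4{\underline\rho},\quad \tau=\frac1T,\quad \sigma=\frac\tau d,\quad h=\lceil\sqrt T\rceil,\quad S=\Big\lceil\log_2\frac{eR}{\sigma\tau}\Big\rceil,\quad \zeta=\frac1{\lceil32K^2RdT^5\rceil},$$
and the dual region $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le R\}$.

**A Soft Rule for Planning.** Let $\xi$ be uniform on $[0,\sigma]^d$. Define
$$\alpha_i=\Pr_\xi[I(\lambda+\xi;z)=i],\qquad \beta_i=\frac{e^{s_i(\lambda;z)/\tau}}{\sum_j e^{s_j(\lambda;z)/\tau}},\qquad x_i(\lambda;z)=\frac{\alpha_i+\beta_i}2.$$
This rule is used only in calculations. Its mean outcome is $\bar y(\lambda)=\mathbb E_z\sum_i x_i(\lambda;z)y_i(z)\in Z$, and its convex potential is
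$$f(\lambda;z)=\tfrac12\mathbb E_\xi\max_i s_i(\lambda+\xi;z)+\tfrac\tau2\ln\sum_i e^{s_i(\lambda;z)/\tau}.$$

**Phases that Grow and then Shrink.** Each phase contains at most $m$ epochs. Phase lengths double at first, but never exceed a fraction $\theta$ of the remaining time.

**Bids and Appraisals.** Each agent submits a bid $u_{t,i}\in[0,1]$ for the current auction and an *appraisal* $a_{t,i}\in[0,1]$ from which the planner learns. Let $\hat z_t$ be the request with appraisals in place of values. When values are observed, set $u=a=v$.

---

**Algorithm 1: Allocation by Peeling**

**Input:** $m\ge1$, $\theta\le1/4$, margin $\Delta$, exploration probability $\varphi\in\{0,1/T\}$.

If $\Delta\ge T\underline\rho$, forfeit every round. Otherwise set $b=T\rho-\Delta\mathbf 1$, $\hat\lambda_1=0$ and $N_1=T$. For $p=1,2,\dots$, while $\theta N_p\ge2h$:

1. Phase $p$ consists of the next $n_p=\min\{2^ph,\lfloor\theta N_p\rfloor\}$ rounds. Set $N_{p+1}=N_p-n_p$.
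2. Cut the phase into $m_p=\min\{m,n_p\}$ epochs whose lengths differ by at most one. Epoch $\ell$ occupies a fraction $w_{p,\ell}\le2/m_p$ of the phase. Its price is $\lambda_{p,\ell}=\hat\lambda_p+\xi_{p,\ell}$, where the $\xi_{p,\ell}$ are independent copies of $\xi$.
3. In each round $t$, with current price $\lambda_t$:
   - Forfeit this and all later rounds unless both $\sum_{t'\le t-h}\bar c_{t'}+h\mathbf 1\le T\rho$ (the *ledger test*) and $\sum_{t'<t}c_{t',i_{t'}}+\mathbf 1\le T\rho$ (the *backstop*).
   - With probability $\varphi$, draw a uniform agent and a uniform payment in $[0,1]$. Sell to that agent if the appraisal covers the payment. Set $\bar c_t=\mathbf 1$.
   - Otherwise choose the first $i_t$ maximizing $u_{t,i}-\lambda_t^\top c_{t,i}$, with $u_{t,0}=0$. A winning agent pays $\lambda_t^\top c_{t,i_t}+\max_{j\ne i_t}(u_{t,j}-\lambda_t^\top c_{t,j})$. Let $\bar c_t$ be the coordinatewise maximum cost among options whose score $s_i(\lambda_t;\hat z_t)$ is within $2\zeta$ of the best.
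4. Let $B_0,\dots,B_S$ be the first $S+1$ consecutive blocks of $\lfloor n_p/(2S+2)\rfloor$ rounds in the phase. Set
$$\hat g_p=\frac1{|B_0|}\sum_{t\in B_0}\sum_\ell w_{p,\ell}\,c_{t,I(\lambda_{p,\ell};\hat z_t)},\qquad r_{p+1}=\frac{b-\sum_{p'\le p}n_{p'}\hat g_{p'}}{N_{p+1}}.$$
5. Compute $\hat\lambda_{p+1}$ by Algorithm 2 from $r_{p+1}$ and $B_1,\dots,B_S$.

Forfeit the rounds left after the last phase.

---

**Algorithm 2: Dual Update by Recursive Regularization**

**Input:** a target $r\in\mathbb R^d$ and blocks $B_1,\dots,B_S$ of size $n$.

Let $q=\max\{2,\ln d\}$, $\psi(\lambda)=\frac12\|\lambda\|_{q/(q-1)}^2$, and $\eta=\sqrt{\ln(2dST^2)/(2n)}+\tau$. Set $\delta_k=R2^{-k}$, $\mu_k=eq\eta/\delta_k$ and $\lambda^0=0$. For $k=1,\dots,S$, compute
$$\lambda^k=\operatorname*{argmin}_{\lambda\in\Lambda}\ \frac1n\sum_{t\in B_k}f(\lambda;\hat z_t)+r^\top\lambda+\sum_{j\le k}\mu_j\psi(\lambda-\lambda^{j-1}).$$
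Return $\lambda^S$.

---

**Main Results.** The backstop makes Algorithm 1 feasible for all messages. With observed values and $\varphi=0$, it is an $L$-price policy.

Call play *admissible* if $u_{t,i}=v_{t,i}$ and $|a_{t,i}-v_{t,i}|\le\zeta$ until the mechanism stops allocating. Say that *near-ties are rare* if, for every $\lambda\in\Lambda$, the two best scores are within $1/T$ with probability at most $T^{-1/2}$. Let $m_0=\lceil3(K+1)\ln((K+1)T^3)\rceil$.

**Theorem 3.1 (Upper Bounds).** *There is an absolute constant $C$ such that, under admissible play, each tuning below gives $\mathfrak R_T\le3\Delta/\underline\rho$. Rows (a)–(c) hold for every $\mathcal D$. Row (d) requires that near-ties are rare.*

| | $m$ | $\theta$ | $\Delta/C$ | Number of prices |
|---|---|---|---|---|
| (a) | $1$ | $\frac1{6(K+1)}$ | $\iota^3K^{3/2}\sqrt T$ | $O(K\log T)$ |
| (b) | $m_0$ | $1/4$ | $\iota^3\sqrt T$ | $O(K\log T\log(KT))$ |
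| (c) | any | $1/4$ | $\iota^3\sqrt T+T\sqrt{\iota/m}$ | $O(m\log T)$ |
| (d) | $1$ | $1/4$ | $\iota^3\sqrt T$ | $O(\log T)$ |

If all score differences have density at most $\epsilon_c$, near-ties are rare once $T\ge4K^4\epsilon_c^2$. Row (d) thus replaces DGJ's factor $d^2$ by logarithms in the smooth regime.

**Theorem 3.2 (Lower Bounds).** *The following hold even if the planner knows all requests in advance.*

*(a) If $L\le\min\{K,T\}/4$, there is a deterministic instance with $d<8L$ and $\underline\rho\ge1/4$ on which every $L$-price policy has regret at least $T/(12\sqrt L)$.*

*(b) For all sufficiently large $T$ and all $K\le T^{1/10}$, there is an instance with $d\le K\log_2T$ and $\underline\rho\ge1/10$ on which every $L$-price policy with $L<K\log_2(T)/600$ has regret at least $T^{3/4}$.*

The instance in (a) satisfies DGJ's independence assumptions, as does the instance in (b) when $K=1$. For larger $K$, the latter correlates costs across agents.

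**Corollary 3.3.** *Over instances with $d\le T^2$ and $\underline\rho\ge1/10$, the minimax value of $\mathfrak R_T+L$ is $\widetilde\Theta(\sqrt T+\min\{K,T^{2/3}\})$.*

*Proof.* For the upper bound, use row (b), or row (c) with $m=\lceil T^{2/3}\rceil$. For the lower bound, either $L>\min\{K,T\}/4$, or Theorem 3.2(a) gives $\mathfrak R_T+L\ge T/(12\sqrt L)+L=\Omega(T^{2/3})$. Finally, every online policy has worst-case regret $\Omega(\sqrt T)$, already with one agent and one unit-cost constraint (Arlotto and Gurvich, 2019, Lemma 1). ∎

**Theorem 3.4 (Strategic Agents).** *Suppose values are independent across agents and of costs. Agent $i$ maximizes expected value minus payments, discounted by $\gamma_i\le\gamma<1$. Agents know $\mathcal D$ and the discount factors, and past messages are public. Use any tuning above with $\varphi=1/T$, and restrict appraisals to $\{0,\zeta,\dots,1\}$. If*
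$$\frac{\gamma^h}{1-\gamma}\le\frac{\zeta^2}{6KT},\tag{1}$$
*then there is a strategy profile with admissible play from which no agent gains by any unilateral deviation.*

This is the equilibrium condition in DGJ's Definition 2. The planner need not know $\gamma$. Condition (1) holds whenever $1/(1-\gamma)$ is at most a small constant times $\sqrt T/\iota$.

## 4 Analysis Sketch of Theorem 3.1

### 4.1 Why the Number of Agents Matters

For finitely supported $\mathcal D$, the set $Z$ is a Minkowski sum of polytopes with at most $K+1$ vertices each. The following fact explains the count $K\log T$. Its case $k=2$, that of zonotopes, is due to Artstein-Avidan, Falah and Slomka (2024).

**Proposition 4.1.** *Let $Q=\sum_a\operatorname{conv}\{y_{a,1},\dots,y_{a,k}\}$ be a finite Minkowski sum. Every $y\in Q$ equals $\frac1k g+(1-\frac1k)y'$ for some vertex $g$ of $Q$ and some $y'\in Q$.*

*Proof.* The set of such points is closed, so assume $y$ is in the relative interior. Then $y=\sum_{a,i}x_{a,i}y_{a,i}$ for some strictly positive probability vectors $x_a$. By Lagrange multipliers, the representation of maximum total entropy has $x_{a,i}\propto\exp\langle w,y_{a,i}\rangle$ for a single vector $w$.

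Choose a vertex $g=\sum_a y_{a,i_a}$ maximizing $\langle w,\cdot\rangle$. Each $i_a$ maximizes $\langle w,y_{a,i}\rangle$, so $x_{a,i_a}\ge1/k$. Subtracting $1/k$ from these weights and renormalizing gives $y'$. ∎

After $k\ln T$ repetitions, the remainder has weight at most $1/T$, in any dimension.

### 4.2 Peeling Posted Prices off the Soft Rule

The next lemma is the form of this argument that we use. Its conclusion says that the posted prices carry out a fraction $\theta$ of the soft rule.

**Lemma 4.2 (Peeling).** *Fix $\lambda\in\Lambda$, $\theta\le1/4$, and weights $w_1,\dots,w_n\in[0,2/n]$ summing to one. For independent copies $\xi_\ell$ of $\xi$, let $g=\sum_\ell w_\ell\,\mathbb E_z\,y_{I(\lambda+\xi_\ell;z)}(z)$. With probability at least $1-T^{-2}$, some $y'\in Z$ satisfies*
$$\|\bar y(\lambda)-\theta g-(1-\theta)y'\|_\infty\le\theta\varepsilon,$$
*where one may take:*

- *(a) $\varepsilon=0$ if $n=1$ and $\theta\le1/(6(K+1))$;*
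- *(b) $\varepsilon=1/T$ if $n\ge m_0$;*
- *(c) $\varepsilon=O(\sqrt{\iota/n})$ always;*
- *(d) $\varepsilon=T^{-1/2}$ if near-ties are rare.*

### 4.3 Learning the Soft Rule

For a target $r\in\mathbb R^d$, define the penalized value
$$U_r(y)=y^v-R\max_j(y^c_j-r_j)_+=\min_{\lambda\in\Lambda}\big[y^v+\lambda^\top(r-y^c)\big].$$
It is concave and $2R$-Lipschitz in $\|\cdot\|_\infty$.

The soft rule changes very quickly with $\lambda$. Recursive regularization (Allen-Zhu, 2018; Foster et al., 2019) pays only logarithmically for this, and we adapt it to the geometry of $\Lambda$.

**Lemma 4.3 (Learning).** *Suppose $r$ is determined before $B_1$ begins and appraisals are within $\zeta$ of values. With probability at least $1-T^{-2}$, Algorithm 2 satisfies*
$$U_r(\bar y(\lambda^S))\ge\sup_{y\in Z}U_r(y)-O\big(R\iota^{5/2}/\sqrt n\big).$$

Appendix B combines the lemmas by tracking the best penalized total still attainable. A phase of length $n_p$ lowers it by $\widetilde O(R\sqrt{n_p}/\theta+Rn_p\varepsilon)$, and the square roots sum geometrically.

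## 5 Conclusion and Future Directions

Without smoothness, about $K\log T$ prices separate the lazy-update barrier from square-root regret. Three limitations remain.

First, for regret $\widetilde O(\sqrt T)$ with no polynomial factor in $K$, our upper and lower bounds on the number of prices differ by a logarithm. Second, the lower bounds count every posted price. If fresh random perturbations were free, row (c) with $m=T$ would need only $O(\log T)$ data-dependent updates. Third, we do not know whether a single message per round supports an exact equilibrium with these guarantees.

# Appendices

## A More Discussion of Related Work

**Learning Few Dual Prices.** Agrawal et al. (2014) use doubling epochs, assume general position, and require budgets growing linearly in $d$. Teng and Wang (2026) learn a static price under genericity, with sample complexity linear in $d$ up to logarithms. Hsu et al. (2016) study how ties and sampling affect market-clearing prices. Logarithmic dependence on $d$ is known when the decision rule may change every round (Gupta and Molinaro, 2016; Kesselheim et al., 2018; Devanur et al., 2019). Several of these works allow more general arrivals and treat small budgets more sharply than we do.

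**Limited Switches.** The closest counting result is that of Simchi-Levi et al. (2019). For known demand and a prescribed finite menu of price vectors, they show that sublinear regret requires $d+1$ of them on nondegenerate instances. Their instance is fixed as $T$ grows. Our bounds are uniform over instances and exploit the freedom to choose any dual price. Li et al. (2024) count LP solves, between which the decision rule may still change.

**Sparse Convex Combinations.** Row (c) uses Maurey's sampling argument. Theorem 3.2(a) adapts the Hadamard example for approximate Carathéodory (see Mirrokni et al., 2017). Artstein-Avidan et al. (2024) study the decomposition in Proposition 4.1 and derive a strong form of Maurey's lemma from it. We add the softmax argument for $k$ options and its use with an unknown distribution.

**Comparison with DGJ.** The allocation model, epochs and dual-adjusted payments come from DGJ. Their $T^{2/3}$ barrier concerns adversarial online learning, and their extended version retains the smoothness assumption. Random-price elicitation goes back to Becker et al. (1964). Delaying the consequences of a report is a standard defense against impatient agents (Amin et al., 2013; Haghtalab et al., 2022).

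## B Proof of Theorem 3.1

If $\Delta\ge T\underline\rho$, the claim is trivial. Otherwise, taking $C$ large ensures that $T$ is large, at least one phase is played, and all blocks are nonempty.

We analyze the process with both stopping tests removed. If the real mechanism stops, we continue this process with truthful messages. We will show that neither test fails on a high-probability event.

**Step 1: The schedule.** Let $P$ be the number of phases. At most $\log_2T$ phases have $n_p=2^ph$, and their values of $\sqrt{n_p}$ sum to at most $4\sqrt T$. Every other phase has $\theta N_p/2\le n_p\le\theta N_p$, so it shrinks the remaining time by a factor of at most $1-\theta/2$. Hence
$$P=O(\theta^{-1}\log T),\qquad \sum_p\sqrt{n_p}\le8\sqrt{T/\theta},\qquad n_p\le2n_{p-1}.\tag{2}$$
There are at most $mP+1$ epochs, which gives the last column of the table.

**Step 2: A good event.** Define
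$$g_p=\sum_\ell w_{p,\ell}\,\mathbb E_z\,y_{I(\lambda_{p,\ell};z)}(z),\qquad G=\sum_p n_pg_p.$$
Since $0\in Z$, we have $G\in TZ$. With probability at least $1-6/T$, all of the following hold.

1. Lemmas 4.2 and 4.3 hold in every phase. Write $\varepsilon_p$ for the peeling error.
2. No price and request of the same phase form an ambiguous pair, as defined in Appendix C. There are at most $T^2$ pairs, and Lemma C.1 applies to each.
3. $\|\hat g_p-g_p^c\|_\infty=O(\iota/\sqrt{n_p})$ for every $p$. Hoeffding's inequality gives this for true requests, conditionally on the prices. By item 2, using appraisals changes the estimate by at most $\tau$.
4. Summing over all rounds in phases, $\|\sum_t y_{I(\lambda_t;z_t)}(z_t)-G\|_\infty=O(\sqrt{T\iota})$, by Azuma's inequality.
5. There are at most $\sqrt T$ exploration rounds, by a Chernoff bound.

**Step 3: The attainable total.** Let
$$Y_p=\sum_{p'<p}n_{p'}(g_{p'}^v,\hat g_{p'}),\qquad \Phi_p=\sup_{y\in Z}U_b(Y_p+N_py).$$
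Scaling a fluid-feasible point by $1-\Delta/(T\underline\rho)$ gives $\Phi_1\ge V-\Delta/\underline\rho$. Lipschitz continuity gives $\Phi_2\ge\Phi_1-2Rn_1$, where $n_1=2h$.

For $p\ge2$, we have $U_b(Y_p+N_py)=Y_p^v+N_pU_{r_p}(y)$. Fix any $y^*\in Z$, and set
$$\kappa=\frac{n_p}{\theta N_p}\le1,\qquad y=(1-\kappa)y^*+\kappa\bar y(\hat\lambda_p).$$
The blocks used to compute $\hat\lambda_p$ have size $\Omega(n_p/\iota)$, by (2). Concavity and Lemma 4.3 therefore give
$$U_b(Y_p+N_py)\ge U_b(Y_p+N_py^*)-O(R\iota^3\sqrt{n_p}/\theta).$$
Take $y'$ from Lemma 4.2. Since $(1-\kappa)N_p+\kappa(1-\theta)N_p=N_{p+1}$, the point
$$y''=\frac{(1-\kappa)N_py^*+\kappa(1-\theta)N_py'}{N_{p+1}}$$
belongs to $Z$. Moreover, $\|N_py-n_pg_p-N_{p+1}y''\|_\infty\le n_p\varepsilon_p$. Using item 3 and taking the supremum over $y^*$,
$$\Phi_{p+1}\ge\Phi_p-O\big(R\iota^3\sqrt{n_p}/\theta+Rn_p\varepsilon_p\big).$$

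At the end, $U_b(Y_{P+1})\ge\Phi_{P+1}-N_{P+1}$ and $N_{P+1}<2h/\theta$. Summing with (2), and replacing $Y_{P+1}$ by $G$ through item 3, yields
$$U_b(G)\ge V-\Delta/\underline\rho-R\mathcal E,\qquad \mathcal E=O\Big(\iota^3\theta^{-3/2}\sqrt T+\sum_pn_p\varepsilon_p\Big).$$
In each row, use the matching part of Lemma 4.2. In row (b), use part (c) for phases with $n_p<m_0$, which then contribute $O(\sqrt{n_p\iota})$ each. In all cases $\mathcal E\le\Delta/8$ for large $C$.

**Step 4: The budget lasts.** Let $o=\max_j(G_j^c-b_j)_+$. Step 3 gives
$$G^v-4o/\underline\rho\ge V-3\Delta/(2\underline\rho).$$
The point $G/(T+o/\underline\rho)$ is fluid-feasible and $V\le T$, so $G^v\le V+o/\underline\rho$. Thus $o\le\Delta/2$ and $G^v\ge V-3\Delta/(2\underline\rho)$.

In a standard round, every option entering $\bar c_t$ has true score within $4\zeta$ of the best. Items 2, 4 and 5 then imply
$$\sum_t\bar c_t\le G^c+O(\sqrt{T\iota})\mathbf 1\le T\rho-h\mathbf 1.$$
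The true winner has appraisal score within $2\zeta$ of the best, so $c_{t,i_t}\le\bar c_t$. Neither test fails.

By items 4 and 5, the realized value is at least $V-2\Delta/\underline\rho$. The bad event costs at most $6$ in expectation, and $\mathbb E[\mathrm{OPT}]\le V$. ∎

## C The Soft Rule and Peeling

Call $(\lambda,z)$ *ambiguous* if two options have scores within $4\zeta$ of the best and outcomes more than $\tau$ apart in $\|\cdot\|_\infty$.

**Lemma C.1.** *For $\lambda\in\Lambda$ and any $z$, the pair $(\lambda+\xi,z)$ is ambiguous with probability at most $T^{-3}$.*

*Proof.* Fix options $i,j$. If $\|c_i-c_j\|_\infty<\tau/(4R)$ and their scores are within $4\zeta$, then
$$|v_i-v_j|\le4\zeta+(R+1)\tau/(4R)\le\tau.$$
Such a pair cannot cause ambiguity. For any other pair, the score difference has density at most $4R/(\sigma\tau)$. It lies in $[-4\zeta,4\zeta]$ with probability at most $32RdT^2\zeta\le K^{-2}T^{-3}$. There are at most $K^2$ pairs. ∎

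**Lemma C.2.** *For $\lambda,\lambda'\in\Lambda$:*

1. *$\|\bar y(\lambda)-\bar y(\lambda')\|_\infty\le\|\lambda-\lambda'\|_1/\sigma$.*
2. *$\nabla f(\lambda;z)=-\sum_i x_i(\lambda;z)c_i$.*
3. *$\sum_i x_i(\lambda;z)s_i(\lambda;z)\ge\max_i s_i(\lambda;z)-\tau\iota$.*
4. *Changing each value by at most $\zeta$ changes $\nabla f$ by at most $\tau$ in $\|\cdot\|_\infty$.*

*Proof.* The laws of $\lambda+\xi$ and $\lambda'+\xi$ are within $\|\lambda-\lambda'\|_1/\sigma$ in total variation. Differentiation shows that changing each score by at most $\delta$ changes $\beta$ by at most $\delta/\tau$ in $\ell_1$. These facts prove item 1, even for a fixed $z$. The vector in item 2 is a subgradient that is continuous in $\lambda$, so it is the gradient.

Since $0\le\xi^\top c_i\le\tau$, the rule $\alpha$ loses at most $\tau$ in score. The rule $\beta$ maximizes expected score plus $\tau$ times entropy, so it loses at most $\tau\ln(K+1)$. This proves item 3.

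For item 4, the new maximizer has old score within $2\zeta$ of the best. By Lemma C.1, the mean cost under $\alpha$ changes by at most $\tau+T^{-3}$. Under $\beta$ it changes by at most $\zeta/\tau$. The average is at most $\tau$. ∎

**Proof of Lemma 4.2.** The rule $\chi_i(z)=\sum_\ell w_\ell\mathbf 1[I(\lambda+\xi_\ell;z)=i]$ has mean outcome $g$. It suffices to find a rule $\chi'$ with $\theta\chi'\le x$ pointwise and mean outcome within $\varepsilon$ of $g$. Indeed, $(x-\theta\chi')/(1-\theta)$ is then a rule, and its mean outcome is the required $y'$.

Any option that can be selected at some $\lambda+\xi$ has score within $\tau$ of the best at $\lambda$. For every such option,
$$\beta_i\ge\frac1{e(K+1)}.\tag{3}$$

*(a)* By (3), the selected option has $x_i\ge1/(2e(K+1))\ge\theta$. Take $\chi'=\chi$.

*(b)* Fix $z$ and an option that can be selected. The variable $n\chi_i/2$ is a sum of independent $[0,1]$-valued variables and has mean $n\alpha_i/2$. Therefore $\mathbb E e^{n\chi_i/2}\le e^{(e-1)n\alpha_i/2}$, and
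$$\Pr[\chi_i>2\alpha_i+2\beta_i]\le e^{-n\beta_i}\le\frac1{(K+1)T^3}.$$
Thus $\chi(z)\le4x(\lambda;z)$ except with probability $T^{-3}$. By Fubini's theorem and Markov's inequality, with probability at least $1-T^{-2}$ the exceptional requests have $\mathcal D$-mass at most $1/T$. Take $\chi'=x$ on those requests and $\chi'=\chi$ elsewhere.

*(c)* Take $\chi'=\alpha\le2x$, whose mean outcome is $\mathbb E g$. Since $\sum_\ell w_\ell^2\le2/n$, Hoeffding's inequality and a union bound over the $d+1$ coordinates give the claim.

*(d)* If the best score leads by more than $\tau$, then $\chi=\alpha$. So $\chi'=\alpha$ differs from $\chi$ on mass at most $T^{-1/2}$. ∎

## D Learning: Proof of Lemma 4.3

Write $\|\cdot\|=\|\cdot\|_{q/(q-1)}$. The function $\psi$ is $1/q$-strongly convex in this norm (Ball et al., 1994), and $\|\nabla\psi(\lambda)\|_q=\|\lambda\|$. Our choice of $q$ gives $\|\lambda\|\le\|\lambda\|_1\le e\|\lambda\|$ and $\|\cdot\|_q\le e\|\cdot\|_\infty$.

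Let $\hat F_k$ be the objective at stage $k$, and define
$$F(\lambda)=\mathbb E_zf(\lambda;z)+r^\top\lambda,\qquad F_k(\lambda)=F(\lambda)+\sum_{j\le k}\mu_j\psi(\lambda-\lambda^{j-1}).$$
Let $\lambda_*^k$ minimize $F_k$ on $\Lambda$.

**Step 1: Each stage is accurate.** The point $\lambda_*^k$ is determined before $B_k$ begins. By Hoeffding's inequality and Lemma C.2(4), with probability at least $1-T^{-2}$,
$$\|\nabla\hat F_k(\lambda_*^k)-\nabla F_k(\lambda_*^k)\|_\infty\le\eta\quad\text{for all }k.$$
Strong convexity and the two first-order optimality conditions give
$$\frac{\mu_k}q\|\lambda^k-\lambda_*^k\|^2\le\big\langle\nabla\hat F_k(\lambda_*^k)-\nabla F_k(\lambda_*^k),\,\lambda_*^k-\lambda^k\big\rangle\le e\eta\|\lambda^k-\lambda_*^k\|.$$
Hence $\|\lambda^k-\lambda_*^k\|\le\delta_k$.

**Step 2: The regularizers have small gradients.** For $k\ge2$, add the inequalities $F_k(\lambda_*^k)\le F_k(\lambda_*^{k-1})$ and $F_{k-1}(\lambda_*^{k-1})\le F_{k-1}(\lambda_*^k)$. This gives
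$$\|\lambda_*^k-\lambda^{k-1}\|\le\|\lambda_*^{k-1}-\lambda^{k-1}\|\le\delta_{k-1}.$$
The outer inequality also holds for $k=1$, because $\delta_0=R$. Thus $\|\lambda^k-\lambda^{k-1}\|\le3\delta_k$. Writing $\lambda_*=\lambda_*^S$, we obtain
$$\|\lambda_*-\lambda^{j-1}\|\le\sum_{k=j}^{S-1}3\delta_k+\delta_{S-1}\le6\delta_j.$$
The total regularizer gradient at $\lambda_*$ therefore has $q$-norm at most $6eqS\eta$. Since $\Lambda$ has diameter at most $2R$, optimality implies
$$\langle\nabla F(\lambda_*),\lambda_*-\lambda\rangle\le\omega:=12eqS\eta R\quad\text{for all }\lambda\in\Lambda.\tag{4}$$

**Step 3: Back to outcomes.** Put $\bar y=\bar y(\lambda_*)$, so that $\nabla F(\lambda_*)=r-\bar y^c$. By (4) and Lemma C.2(3),
$$U_r(\bar y)\ge\bar y^v+\lambda_*^\top(r-\bar y^c)-\omega\ge\mathbb E_z\max_i s_i(\lambda_*;z)+\lambda_*^\top r-\tau\iota-\omega\ge\sup_ZU_r-\tau\iota-\omega.$$
Finally, $\|\lambda^S-\lambda_*\|_1\le e\delta_S\le\sigma\tau$. By Lemma C.2(1), replacing $\lambda_*$ with $\lambda^S$ loses at most $2R\tau$. The claim follows from $q,S=O(\iota)$ and $\eta=O(\sqrt{\iota/n})$. ∎

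## E Lower Bounds: Proof of Theorem 3.2

All agents have value one in both instances, so welfare equals the number $M$ of allocations.

**Part (a).** Choose a power of two $n\in[2L,4L)$ and an $n\times n$ Hadamard matrix $H$ whose first row is all ones. Let $X^*\in\mathbb Z^n$ have entries that sum to $T$ and differ by at most one. For $j=2,\dots,n$, introduce two constraints with
$$c_{i,(j,\pm)}=\frac12\pm\frac{H_{ji}}4,\qquad \rho_{(j,\pm)}=\frac12\pm\frac{(HX^*)_j}{4T}.$$
Agents beyond the first $n$ are copies of agent 1, and we count them as that agent. The counts $X^*$ are feasible, so $\mathrm{OPT}=T$.

Let $X$ be the policy's allocation counts. Feasibility gives $|(H(X-X^*))_j|\le2(T-M)$ for $j\ge2$. The same bound holds for $j=1$, where the left side equals $T-M$. Since $H^\top H$ is $n$ times the identity,
$$\|X-X^*\|_2\le2(T-M).$$
Each epoch serves at most one agent, so at least $n/2$ entries of $X$ vanish. Every entry of $X^*$ is at least $T/(2n)$. Hence $\|X-X^*\|_2^2\ge T^2/(32L)$, and $T-M\ge T/(12\sqrt L)$. ∎

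**Part (b).** The instance forces order $K$ epochs, on average, at each of logarithmically many length scales. Set
$$A=\lfloor\tfrac1{10}\log_2T\rfloor,\qquad M^*=\lfloor T/4\rfloor,\qquad D_k=2^k\lceil7T^{3/4}\rceil,\qquad \pi_k=D_k/M^*.$$
A request has type $0$ with probability $1/2$, and each type $k\in[A]$ with probability $1/(2A)$.

For each $(k,i)\in[A]\times[K]$, introduce two constraints, each with total budget $M^*/2$. Serving agent $i'$ on type $k'$ consumes
$$\frac12\pm\frac14\Big(\mathbf 1[(k',i')=(k,i)]-\pi_k\Big)\in\Big[\frac14,\frac34\Big]$$
of them. If $M_{k,i}$ counts allocations to agent $i$ on type $k$, feasibility is equivalent to
$$|M_{k,i}-\pi_kM|\le2(M^*-M)\quad\text{for all }k,i.\tag{5}$$

By Chernoff and union bounds, the following event has probability at least $1/2$. There are at least $T/4$ requests of type $0$, and every interval of $n$ rounds contains between $n/(4A)-4\ln T$ and $n/A+4\ln T$ requests of each type $k\ge1$.

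Work on this event. Since $K\sum_kD_k=O(T^{0.95})$, the offline planner can take $M_{k,i}=D_k$ and fill up to $M^*$ with type $0$. So $\mathrm{OPT}=M^*$.

Suppose the policy achieves $M>M^*-2T^{3/4}$. Then (5) gives $|M_{k,i}-D_k|\le6T^{3/4}$. Truncate the run just before its first cancellation, if there is one. At that time some budget has less than $3/4$ left, so the truncation discards at most two allocations. Every truncated count lies in $[D_k/2,2D_k]$.

Let $n_1,\dots,n_L$ be the truncated epoch lengths. Within an epoch, all requests of type $k$ receive the same option. If that option is an agent, then $n_\ell/(4A)-4\ln T\le2D_k$, and hence $n_\ell\le12AD_k$. Counting the allocations on type $k$ gives
$$\frac{KD_k}2\le\sum_{\ell:\,n_\ell\le12AD_k}\Big(\frac{n_\ell}A+4\ln T\Big).$$
Divide by $D_k$ and sum over $k$. Because the $D_k$ double, each epoch contributes at most $24$ through the first term and at most $1$ through the second. Therefore $KA/2\le25L$, which implies $L\ge K\log_2(T)/600$ for large $T$.

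A policy with fewer epochs loses at least $2T^{3/4}$ on the event. Its loss is nonnegative on every sample path, so its regret is at least $T^{3/4}$. ∎

## F Incentives: Proof of Theorem 3.4

Consider first an auxiliary game in which bids are forced to equal values and the backstop is removed. Its state records past costs, appraisals, exploration indicators and the prices drawn so far. Call a round *open* if the mechanism has not stopped.

In an open round, an agent with value $v$ and appraisal $a$ receives an auction payoff that does not depend on current appraisals. The agent also receives the expected exploration payoff
$$\frac1{KT}\int_0^a(v-s)\,ds=\frac{v^2-(a-v)^2}{2KT}.\tag{6}$$
The total payoff per round lies in $[-1,1]$.

**Step 1: The auxiliary game has an equilibrium.** Proceed backward in time. Given the state and current costs, let $\Gamma_i(a)$ be agent $i$'s expected discounted continuation payoff after the appraisal profile $a$.

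For a law $\nu_i$ on the appraisal grid, let $W_i(\nu_i)$ be the minimum of $\mathbb E(a_i-v_i)^2$ over couplings of $\nu_i$ with the value distribution. The quantile coupling attains this minimum, and $W_i$ is convex and continuous. By independence of values, the stage game reduces to choosing laws, with payoffs
$$\mathbb E_{a\sim\nu_1\times\dots\times\nu_K}\Gamma_i(a)-\frac{W_i(\nu_i)}{2KT}.$$
These payoffs are continuous and concave in the agent's own choice, so Kakutani's theorem gives an equilibrium.

The equilibrium correspondence has compact values and a closed graph in the finite array $\Gamma$. It therefore has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem. Using this selection and the quantile couplings completes the induction. By dynamic programming, each strategy is optimal from every state. This includes comparison with strategies that use other past information, since future requests are independent of it.

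**Step 2: Appraisals are accurate.** Appraisals made in round $t$ or later do not affect prices or openness in rounds $t+1,\dots,t+h-1$. The ledger test has delay $h$, and price updates use only the first halves of earlier phases, each of length at least $2h$.

By (6), an agent maximizes the payoff from those $h-1$ rounds by rounding values to the nearest grid point, whatever the others do. All later rounds have total discount weight at most $\gamma^h/(1-\gamma)$. Since continuation play is optimal, $\Gamma_i(a)$ is within this amount of a number independent of $a$. By (1), it varies by at most $\zeta^2/(3KT)$.

An appraisal farther than $\zeta$ from the value loses more than $3\zeta^2/(8KT)$ in (6), compared with the nearest grid point. It is therefore never optimal, and play is admissible almost surely.

**Step 3: Return to the real game.** Let agents bid truthfully and use these appraisal strategies. Under admissible play, $c_{t,i_t}\le\bar c_t$ in every round. Whenever the ledger test passes,
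$$\sum_{t'<t}c_{t',i_{t'}}+\mathbf 1\le\sum_{t'\le t-h}\bar c_{t'}+h\mathbf 1\le T\rho.$$
The backstop thus never changes the outcome of this profile, and payoffs equal those of the auxiliary game.

Now take any deviation by agent $i$. Remove the backstop, and have the agent bid truthfully and appraise zero from the time it would have stopped the game. The added rounds have nonnegative expected payoff, so the agent does at least as well.

Next replace all the agent's bids by true values while keeping the same appraisals, which the agent can do by simulating the original strategy. Without the backstop, bids affect neither future prices, nor openness, nor the other agents' messages. Within a round, the winner pays the threshold bid for winning, so truthful bidding is optimal. This replacement also weakly increases the payoff.

The result is a deviation in the auxiliary game, which is unprofitable by Step 1. ∎
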